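\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the phase transition of social learning collectives}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mori, Nakayama and Hisakado introduced a model in which $N$ agents look for
the $M$ good arms of a restless bandit, copying with probability $p$ and
searching alone otherwise. In a mean field approximation they found that, as
$N,M\to\infty$, the number of agents on an arm follows a Yule distribution
with exponent $1+\gamma$, and that the variance per agent of the number of
informed agents changes from bounded to order $N^{2-\gamma}$ at a critical
value $p_c$. We give a short, elementary proof of both statements for the
stochastic model itself. It rests on the fact that stationary expectations do
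not change in one turn. Applied to a size-biased average over the arms, this
fact shows that the variance per agent has the order of
$\sum_{k\le N}k^{1-\gamma}$, in both phases and at the critical point.
The threshold system size and the echo chamber follow in a few lines.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Copying is a cheap way to learn, but it brings no new information into a
group. In a changing environment, a group that copies too much comes to depend
on a few sources and suffers when they fail. The restless multi-armed bandit,
whose arms change their payoffs at random, is a standard setting for this
trade-off \cite{Rendell}.

Mori, Nakayama and Hisakado \cite{MNH} reduced the problem to a Markov chain
and found a Yule distribution of the agents over the arms, together with a
phase transition in the fluctuations. They write recursions for the number of
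arms of each size and close them by replacing the number of informed agents
with its mean. They then pass to a second, one-dimensional chain and estimate
the variance from the mean square of one step. Neither approximation comes
with an error bound. The first is delicate above the transition, where their
estimate is dominated by arms that hold a finite fraction of all agents and
therefore move the total far from its mean. A later study of optimal
strategies treats a single good arm \cite{Nakayama}. We know of no earlier
rigorous proof for many arms.

Related mechanisms appear in other models. The distribution goes back to Yule
and Simon \cite{Yule,Simon}, and it is the stationary law of a single variable
with linear growth and random resetting \cite{Biro}. Dori \textit{et al.}\
\cite{Dori} found a high-variance phase, from approximate moment equations, in
a population whose families suffer catastrophes. Bernard \textit{et al.}\
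\cite{Bernard} obtained power laws with a macroscopic cutoff for populations
with local resetting, under a self-averaging approximation.

Here we estimate the variance directly, without first finding the distribution
of arm sizes. The idea is to average over informed agents instead of summing
over arms. For such an average, the fluctuating total enters the effect of
learning only as an overall factor, and the loss of arms has an effect of
definite sign. One stationary identity then gives both an upper and a lower
bound. The general method, testing stationarity against the solution of a
suitable Poisson equation, is standard \cite{Glynn,Ying}, and dividing by the
total to cancel the growth is familiar from P\'olya urns \cite{Pemantle}.
Our contribution is the choice of test function and the two-sided estimate
(\ref{eq:loss}) for its loss.

Section~\ref{sec:model} defines the model and states the theorem.
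Section~\ref{sec:exact} collects relations for a finite system.
Section~\ref{sec:limit} derives the main identity and the Yule distribution.
Section~\ref{sec:PT} completes the proof of the phase transition and treats
the echo chamber, and Sec.~\ref{sec:con} concludes.

\section{\label{sec:model}Model}

There are $N$ agents and $M$ good arms. The size $K_m$ of arm $m$ is the number
of agents who know it. We write $M_k$ for the number of arms of size $k$, and
\[
S=\sum_m K_m,\qquad Q=\sum_m K_m^2,\qquad G=M-M_0 .
\]
Thus $S\le N$ counts the informed agents (it is $N_1$ in Ref.~\cite{MNH}) and
$G$ counts the occupied arms. A ratio with $S$ in its denominator is taken to
be zero when $S=0$.

Fix $0<p<1$, $0<q_I,q_O\le1$ and $q_C>0$, and let $N>q_C$. Put $A=pq_O$,
$B=(1-p)q_I$ and $C=A+B$. A turn has two steps.

\emph{Action.} A random agent is chosen. If uninformed, the agent copies a
random informed agent with probability $p$, succeeding with probability $q_O$,
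or else searches for a random good arm, succeeding with probability $q_I$.
So at most one arm gains an agent, and arm $m$ does so with probability
\[
p_m=\Bigl(1-\frac SN\Bigr)\Bigl(A\frac{K_m}{S}+\frac BM\Bigr).
\]

\emph{Change.} Independently, with probability $\epsilon=q_C/N$, each arm turns
bad and is replaced, so that $K_m$ becomes zero.

The empty state can be reached from any state in one turn. Hence the chain
converges to a unique stationary law, to which all expectations below refer.
Define
\[
x=\frac{C}{C+q_C},\qquad \gamma=1+\frac BA=1+\frac{(1-p)q_I}{pq_O},\qquad
p_c=\frac{q_I}{q_I+q_O}.
\]
We write $a\lesssim b$ if $a\le cb$ for all large $N$, with $c$ depending only
on the fixed parameters, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{theorem}
Let $N,M\to\infty$ with $M/N\to\beta\in(0,\infty)$, and put
$\alpha=Bx/(A\beta)$.
\begin{enumerate}
\item[(i)] $\E S/N=x+O(1/N)$, and $S/N\to x$ in probability.
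\item[(ii)] For every $k\ge0$, with $\mathcal B$ the beta function,
\[
\frac{\E M_k}{M}\to\pi_k=
\frac{\mathcal B(k+\alpha,\gamma+1)}{\mathcal B(\alpha,\gamma)} .
\]
As $k\to\infty$, $k^{1+\gamma}\pi_k$ tends to a positive constant.
\item[(iii)] The variance per agent satisfies
\[
\frac{\Var(S)}{N}\asymp L_N\equiv\sum_{k=1}^N k^{1-\gamma}\asymp
\begin{cases}
1, & p<p_c,\\
\ln N, & p=p_c,\\
N^{2-\gamma}, & p>p_c.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Part (iii) is the scaling relation of Ref.~\cite{MNH}, which is written there
with $\propto$ and without a constant. We read it as a statement about the
order of growth.

\section{\label{sec:exact}Exact relations for finite $N$ and $M$}

For a function $F$ of the state, let $F$, $F^+$ and $F'$ be its values before a
turn, after the action and after the change. Stationarity says that the
expected gain equals the expected loss:
\begin{equation}
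\E[F^+-F]=\E[F^+-F'] .\label{eq:bal}
\end{equation}
We set
\[
\kappa=\frac{N\epsilon}{1-\epsilon}=q_C+O(1/N),\qquad
W=\frac{N-S}{S+1},\qquad P_0=\Pr(S=0).
\]
Asymptotic notation refers to the limit in the theorem.

First let $F=\sum_m f(K_m)$ with $f(0)=0$. Then
$\E F=\E F'=(1-\epsilon)\E F^+$, so
\begin{equation}
\kappa\,\E\sum_m f(K_m)=N\,\E\sum_m p_m\,[f(K_m+1)-f(K_m)] .\label{eq:add}
\end{equation}
The choices $f(k)=k$ and $f(k)=k^2$ give
\begin{align}
\frac{\E S}{N}&=\frac{C-AP_0}{C+\kappa},\label{eq:mean}\\
\kappa\,\E Q&=2A\,\E\Bigl[(N-S)\frac QS\Bigr]+O(N)
\ \lesssim\ N\,\E\Bigl[W\frac QS\Bigr]+N .\label{eq:Q}
\end{align}
For $M=1$, Eq.~(\ref{eq:mean}) is the self-consistent equation of
Ref.~\cite{MNH}.

Next, to control states with few informed agents, let
$F=1+\frac12+\dots+\frac1G$. The action raises $F$ by $1/(G+1)$ with
probability $B(1-S/N)(1-G/M)$ and otherwise leaves it fixed. The change lowers
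it by at most $(G^+-G')/(G'+1)$. Given $G^+=n$, the variable $G'$ has binomial
weights $b_j$ that satisfy $\frac{n-j}{j+1}b_j=\frac{\kappa}{N}b_{j+1}$, so the
expected loss is at most $\kappa/N$. By Eq.~(\ref{eq:bal}),
\[
\E\,\frac{(N-S)(1-G/M)}{G+1}\le\frac\kappa B .
\]
The integrand is nonnegative, equals $N$ when $S=0$, and is at least $W-N/M$
because $G\le S$. Therefore
\begin{equation}
P_0\le\frac{\kappa}{BN},\qquad \E W\le\frac\kappa B+\frac NM .\label{eq:small}
\end{equation}
Together with Eq.~(\ref{eq:mean}) and $W\ge(N-S)/(N+1)$, this gives
\begin{equation}
\E S=xN+O(1),\qquad \E W\asymp1 .\label{eq:EW}
\end{equation}

Finally we relate $V=\Var(S)$ to $Q$. Given the state after the action, $S'$
has mean $(1-\epsilon)S^+$ and variance $\epsilon(1-\epsilon)Q^+$. Hence
$V=(1-\epsilon)^2\Var(S^+)+\epsilon\,\E Q$. The increment
$\xi=S^+-S\in\{0,1\}$ has conditional mean $C(1-S/N)-A\one_{S=0}$, so
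$\mathrm{Cov}(S,\xi)=-CV/N+AP_0\,\E S$. It follows that
\[
\Bigl[1-(1-\epsilon)^2\Bigl(1-\frac{2C}N\Bigr)\Bigr]V
=\epsilon\,\E Q+(1-\epsilon)^2\bigl(2AP_0\,\E S+\Var(\xi)\bigr).
\]
The bracket on the left is $\asymp1/N$. The last term is nonnegative, and it is
bounded by Eq.~(\ref{eq:small}). Since $\E Q\ge\E S\asymp N$, we conclude that
\begin{equation}
V\asymp\E Q .\label{eq:VQ}
\end{equation}

\section{\label{sec:limit}Analysis for $N,M\to\infty$}

\subsection{A size-biased average}

We apply Eq.~(\ref{eq:bal}) to
\[
H=\sum_m\frac{K_m}{S}\,h(K_m),
\]
where $h$ is defined by
\[
h(N)=N,\qquad h(k)=\frac{(k+1)\,h(k+1)+(\gamma-1)\,k}{k+\gamma}
\quad(0\le k<N).
\]
As $h(k)$ is a weighted mean of $h(k+1)$ and $k$, downward induction shows that
$k\le h(k)\le h(k+1)\le N$. Put $g(k)=\gamma h(k)-(\gamma-1)k$. The recursion
says that $g(k)=(k+1)h(k+1)-kh(k)$ for $k<N$.

\emph{The gain.} If arm $m$ gains an agent, then $H^+-H=(g(K_m)-H)/(S+1)$.
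Also $\sum_m(K_m/S)\,g(K_m)=\gamma H-(\gamma-1)Q/S$. With
$D=M^{-1}\sum_m g(K_m)$ we obtain
\begin{equation}
N\,\E[H^+-H\mid\vec K]
=W\Bigl[A(\gamma-1)\Bigl(H-\frac QS\Bigr)+B(D-H)\Bigr]
=BW\Bigl(D-\frac QS\Bigr).\label{eq:gain}
\end{equation}
The terms in $H$ cancel because $A(\gamma-1)=B$. This is the reason for the
choice of $h$.

We claim that $D\asymp L_N$ uniformly over all states. Iterating the recursion
gives, uniformly in $k$,
\[
h(k)-k=\sum_{j=k+1}^N\ \prod_{l=k+1}^{j}\Bigl(1+\frac{\gamma-1}{l}\Bigr)^{-1}
\asymp\sum_{j=k+1}^N\Bigl(\frac{j}{k+1}\Bigr)^{1-\gamma}.
\]
The last sum is $L_N$ for $k=0$. It is always at most $(k+1)L_N$, because
$\lfloor j/(k+1)\rfloor$ takes each value at most $k+1$ times. Thus
\[
L_N\lesssim h(0)\le g(k)\le\gamma h(k)\lesssim(k+1)L_N .
\]
The claim follows, since the average of $K_m+1$ over the arms is at most
$N/M+1$.

\emph{The loss.} We show that
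\begin{equation}
0\le\E[H^+-H'\mid\vec K^+]\le\kappa\,\frac{Q^+}{(S^+)^2}.\label{eq:loss}
\end{equation}
Fix the state after the action and drop the superscript $+$. We may assume that
$S>0$. For each occupied arm put
\[
w_m=\frac{K_m}{S},\qquad
\rho_m=\E\Bigl[\frac{S}{S'}\,\one_{m\text{ survives}}\Bigr].
\]
Then $\E H'=\sum_m w_m h(K_m)\rho_m$ and $\sum_m w_m\rho_m=\Pr(S'>0)\le1$.

If $K_m\ge K_l$, then $\rho_m\le\rho_l$. Indeed, outcomes in which both arms
survive contribute equally to the two sides, and $S'$ is at least as large when
$m$ survives without $l$ as when $l$ survives without $m$. Since $h$ is
nondecreasing,
\[
\E H'-H\sum_m w_m\rho_m
=\frac12\sum_{m,l}w_mw_l\,\bigl(h(K_m)-h(K_l)\bigr)(\rho_m-\rho_l)\le0 ,
\]
which is Chebyshev's sum inequality. Hence $\E H'\le H$.

In the other direction, given that $m$ survives, $S'$ has mean
$(1-\epsilon)S+\epsilon K_m$. Jensen's inequality gives
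\[
\rho_m\ge\frac{(1-\epsilon)S}{(1-\epsilon)S+\epsilon K_m}
\ge1-\frac\kappa N\,w_m .
\]
As $0\le h\le N$, we get $H-\E H'\le\kappa\sum_m w_m^2$. This proves
Eq.~(\ref{eq:loss}).

\emph{The balance.} Equations (\ref{eq:bal}), (\ref{eq:EW}) and
(\ref{eq:gain}) now give the main identity:
\begin{equation}
\E\Bigl[W\frac QS\Bigr]+\frac NB\,\E[H^+-H']=\E[WD]\asymp L_N .\label{eq:main}
\end{equation}
The second term is nonnegative, so the first is $\lesssim L_N$. By
Eqs.~(\ref{eq:Q}) and (\ref{eq:VQ}),
\begin{equation}
V\lesssim NL_N .\label{eq:upper}
\end{equation}
Since $\gamma>1$, this is $o(N^2)$. With Eq.~(\ref{eq:EW}), it proves part (i).

\subsection{The Yule distribution}

Let $u_k=\E\sum_{j\ge k}M_j/M$. Equation (\ref{eq:add}) with
$f(j)=\one_{j>k}$ reads
\[
\kappa\,u_{k+1}=\E\Bigl[(N-S)\Bigl(\frac{Ak}{S}+\frac BM\Bigr)\frac{M_k}{M}\Bigr].
\]
The integrand is at most $N/M$, because $kM_k\le S$ and $M_k\le M$. By part (i)
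and bounded convergence, we may replace $S$ by $xN$ with an error $o(1)$.
Using $A(1-x)/x=q_C/\gamma$, we find
\[
\gamma\,u_{k+1}=(k+\alpha)(u_k-u_{k+1})+o(1).
\]
Induction from $u_0=1$ gives
\[
u_k\to T_k=\prod_{i=0}^{k-1}\frac{i+\alpha}{i+\alpha+\gamma}
=\frac{\mathcal B(k+\alpha,\gamma)}{\mathcal B(\alpha,\gamma)} .
\]
Therefore $\E M_k/M\to T_k-T_{k+1}=\pi_k$. The power law follows from
$\mathcal B(a,b)\sim\Gamma(b)a^{-b}$ as $a\to\infty$, and part (ii) is proved.

\subsection{The threshold size}

Fix $0<\delta<1$. Following Ref.~\cite{MNH}, let $N_s$ be the least $n$ such
that, under $\pi$, arms larger than $n$ hold at most a fraction $\delta$ of the
informed agents. We have
$\sum_{k\ge n}k\pi_k=(\gamma n+\alpha)T_n/(\gamma-1)$, because the two sides
have the same differences and vanish at infinity. So the fraction held by arms
of size at least $n\ge1$ is
\[
R_n=\frac{\gamma n+\alpha}{\alpha}\,T_n
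=\frac{\gamma n+\alpha}{n+\alpha}
\prod_{i=1}^n\Bigl(1+\frac{\gamma-1}{i+\alpha}\Bigr)^{-1}.
\]
For $p\ge p_c$ we have $\gamma\le2$ and $\alpha\le1/\beta$. Hence
$\ln R_n=-(\gamma-1)(\ln n+O(1))$, uniformly in $n$ and in such $p$. From
$R_{N_s+1}\le\delta<R_{N_s}$ we obtain
\begin{equation}
\ln N_s=\frac{\ln(1/\delta)}{\gamma-1}+O(1).\label{eq:Ns}
\end{equation}

\section{\label{sec:PT}Phase transition and echo chamber}

The lower bound on the variance also comes from Eq.~(\ref{eq:main}). Using
Eq.~(\ref{eq:loss}) and $W\le N/S$ for $S>0$, we have
\[
L_N\lesssim N\,\E\Bigl[\frac{Q}{S^2}+\frac{Q^+}{(S^+)^2}\Bigr].
\]
Both ratios are at most $1$, and both are at most $4Q^+/(\E S)^2$ when
$S\ge\E S/2$. By Chebyshev's inequality, the opposite event has probability at
most $4V/(\E S)^2$. Since $\E Q^+=\E Q/(1-\epsilon)\asymp V$ and
$\E S\asymp N$,
\[
L_N\lesssim N\,\frac{\E Q^++V}{(\E S)^2}\asymp\frac VN .
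\]
With Eq.~(\ref{eq:upper}), this gives $V/N\asymp L_N$. Finally, $\gamma$
decreases with $p$ and equals $2$ at $p_c$. This proves part (iii) and
completes the proof of the theorem.

The mean field estimate of $V/N$ in Ref.~\cite{MNH} is, up to constants, the
second moment of $\pi$ truncated at a multiple of $N$. By part (ii), that
moment is asymptotic to a constant times $L_N$. Part (iii) shows that the true
variance per agent has the same order.

We now turn to the echo chamber. Put
$\theta=BN/\kappa=(1-p)q_I(N-q_C)/q_C$. For all $N>q_C$ and $M\ge1$,
\begin{equation}
\frac{\E S}{N}\le\Pr(S>0)\le\theta,\qquad
\Pr(G=1\mid S>0)\ge1-\theta,\qquad
0\le\frac{C}{C+\kappa}-\frac{\E S}{N}\le\frac1\theta .\label{eq:echo}
\end{equation}
The first statement holds because Eq.~(\ref{eq:add}) with $f(k)=\one_{k>0}$
gives $\E G\le\theta$. The third follows from Eqs.~(\ref{eq:mean}) and
(\ref{eq:small}). For the second, let $J=G(G-1)$. The action raises $J$ by $2G$
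with probability at most $B$, and the change multiplies its mean by
$(1+\kappa/N)^{-2}$. Thus $(1+\kappa/N)^2\,\E J\le\E J+2B\,\E G$, and so
$\E J\le\theta\,\E G$. For $\theta\le1$, the only case that needs proof,
\[
\Pr(G=1)\ge\E G-\E J\ge(1-\theta)\Pr(S>0).
\]

At fixed $N$, the parameter $\theta$ tends to zero as $p\to1$. Then
$\E S\to0$, and whenever there are informed agents, they share a single arm
with probability tending to one. After that arm is lost, the next successful
search takes $1/B\to\infty$ turns on average. This is the echo chamber.
For large $\theta$, on the other hand, $\E S/N$ is close to the equilibrium
value $C/(C+\kappa)$, which increases with $p$ if $q_I<q_O$.

By Eq.~(\ref{eq:Ns}), $N>N_s$ forces $\theta\to\infty$ as $p\to1$, so it is
sufficient for the mean to reach equilibrium. It is not necessary, and the
informal association in Ref.~\cite{MNH} of the whole range $N<N_s$ with the
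echo chamber should not be taken literally. For example, if $p\to1$ with
$N\sim(1-p)^{-2}$, then $N$ is far below $N_s$, yet
$\E S/N\to q_O/(q_O+q_C)$.

\section{\label{sec:con}Conclusions}

We have analyzed the stationary state of the social learning model without a
mean field approximation. The results are as follows.

\begin{enumerate}
\item For $N,M\to\infty$, the informed fraction concentrates at $x$, and the
arm sizes follow the Yule distribution with exponent $1+\gamma$.
\item The variance per agent is bounded for $p<p_c$, of order $\ln N$ at $p_c$,
and of order $N^{2-\gamma}$ for $p>p_c$. All three cases come from
Eq.~(\ref{eq:main}).
\item The threshold size obeys $\ln N_s\sim\ln(1/\delta)/(\gamma-1)$ as
$p\to1$. The collapse of the mean into the echo chamber is governed by
$(1-p)N$.
\end{enumerate}

Two problems remain. The first concerns the constant in part (iii). We prove
two-sided bounds, not the convergence of $V/(NL_N)$. For $p>p_c$ the constant
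should depend on how one macroscopic arm displaces the others, which the Yule
distribution does not describe. The second is copying on a network, where
agents no longer copy uniformly and the cancellation in Eq.~(\ref{eq:gain})
would need a substitute.

\end{document}
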